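\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\begin{document}
\title{A universal log-normal law for the global cost of one-dimensional hardware-efficient circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barren plateaus are defined by second moments, whereas data-driven landscape analysis samples typical points. We determine how the two are related for the global cost $C=|\langle0|U|0\rangle|^2$ of a brickwork circuit on an open chain with independent uniform angles. Our assumptions are bit-flip invariance, two-qubit universality and a non-degeneracy condition. They hold for every entangling gate dressed with Euler rotations, and for the real $R_Y$--CZ ansatz. On $n$ qubits and at large depth $L$, a single rate $\kappa_L=e^{-\Theta(L)}$ controls the distribution. If $n,L\to\infty$ and $n\kappa_L\to x$, then $2^nC$ converges, in law and in all moments, to a Porter--Thomas variable times an independent log-normal variable of logarithmic variance $x$. This proves the universality conjecture of Christopoulos, Chan and De Luca for these circuits. At any sufficiently large fixed depth, the root-mean-square gradient is $2^{-n}e^{n\kappa_L/2+o(n)}$, while the typical gradient is $2^{-n}e^{-n\kappa_L/2}$, up to a relative error $e^{-\Omega(L)}$ in $\kappa_L$. Information content follows the typical value. This gives an asymptotic explanation for a reported growth of gradients with depth.
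\end{abstract}
\maketitle

\section{Introduction}

The trainability of a variational quantum algorithm is usually assessed through the second moment of its gradient~\cite{mcclean,cerezo}. An experiment sees only a modest number of random points. P\'erez-Salinas, Wang and Bonet-Monroig~\cite{source} proposed to estimate the average gradient norm from such points by means of the information content (IC)~\cite{munoz}. For a global cost they found a decay $2^{\alpha n}$, with $\alpha$ rising from $-1.41$ at two layers to $-1.06$ at sixteen. Adding layers thus appeared to enlarge the gradient, an effect that they left unexplained. The mean of this cost is $2^{-n}$ at every depth, so an explanation has to involve the shape of its distribution.

That distribution is the subject of a conjecture in many-body physics. Christopoulos, Chan and De Luca~\cite{cdl} predicted that overlaps in any generic chaotic circuit on an open chain follow one family of laws, a Porter--Thomas variable times a log-normal one. They derived it for a random matrix model and for a circuit of infinite local dimension, and tested it numerically. The moments have also been computed for random matrix product states, including real ones~\cite{lami,sauliere}. A related limit theorem holds for products of large matrices with independent entries~\cite{hanin}.

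The closest rigorous results for qubit circuits concern Haar-random gates. At logarithmic depth the second moment reaches its Haar value~\cite{dalzell} and the circuit is a relative-error $2$-design~\cite{twodesign}; see also~\cite{unstructured} on higher orders. Convergence to the Porter--Thomas law has been shown at polynomial depth~\cite{sen} and, to any fixed total variation accuracy, at linear depth~\cite{hung}. Variational circuits have a fixed entangler and a few angles per gate, and the exact averaging formulas for Haar gates do not apply to them.

Here we prove the conjectured law for a general class of such circuits. It contains every standard brickwork ansatz made of an entangler and Euler rotations, as well as the $R_Y$--CZ ansatz of~\cite{cerezo} to which~\cite{source} refers. We also treat $n\to\infty$ at large fixed depth, which lies outside the conjectured scaling window and is the regime that defines $\alpha$. There the typical and root-mean-square exponents lie on opposite sides of $-1$, at asymptotically equal distances. The proofs do not compute any average of the ansatz exactly.

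Section~\ref{sec:background} defines the circuits and recalls IC. Section~\ref{sec:law} states the limit law and the lemmas behind it. Sections~\ref{sec:ic} and~\ref{sec:prefactors} give the consequences for barren plateaus and their pre-factors, and Section~\ref{sec:conclusions} lists what remains open. The proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Layered parameterized circuits}

A \emph{block} $G(\vartheta)$ is a two-qubit circuit made of fixed gates and finitely many rotations $e^{-i\vartheta_sP_s/2}$. Each $P_s$ is Hermitian with $P_s^2=1$, and each rotation has its own angle. We take $n$ even and arrange copies of one block in $L$ rows, numbered from the output. The copy $(y,r)$ lies in row $r$ and acts on the bond $y$, that is, on qubits $y$ and $y+1$. It is present when $1\le y<n$, $1\le r\le L$ and $y\equiv r \pmod 2$. All $m$ angles of the resulting circuit $U(\theta)$ are independent and uniform in $[0,2\pi)$. We study
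\begin{equation}
C(\theta)=|\langle0^n|U(\theta)|0^n\rangle|^2,\qquad w=2^nC .
\end{equation}

\begin{definition}[Admissible ansatz]
The ansatz is admissible if the following hold.
\begin{itemize}
\item[(A1)] Up to a phase, the law of $G$ is invariant under left multiplication by the Pauli matrix $Y$ on either qubit.
\item[(A2)] Either the matrices $G(\vartheta)^{-1}G(\vartheta')$, together with the phases, generate a dense subgroup of $U(4)$ (complex class), or every $G(\vartheta)$ is real and these matrices generate a dense subgroup of $SO(4)$ (real class).
\item[(A3)] There is $A_0$ such that the output state satisfies $\E\langle Z_i\rangle^2\ge e^{-A_0L}$ for every $L$ and every qubit $i$ farther than $L$ from the ends.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:examples}
Let $G=(u_1\otimes u_2)W(u_3\otimes u_4)$. The ansatz is admissible in both of these cases:
\begin{itemize}
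\item[(a)] each $u_i$ has the form $R_ZR_YR_Z$ and $W$ is any entangling gate (complex class);
\item[(b)] each $u_i$ is an $R_Y$ rotation and $W=\mathrm{CZ}$ (real class).
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:examples}. Merging consecutive rotations in (b) gives the usual $R_Y$--CZ ansatz. This leaves the law of $C$ unchanged and alters $\|\nabla C\|$ by a factor of at most $\sqrt2$.

We write $\F=\mathbb C$ or $\mathbb R$ according to the class, and take all vectors over $\F$. The Porter--Thomas variable is $w_0=|g|^2$, where $g$ is a standard Gaussian in $\F$. Its moments are $\mu_k=k!$ in the complex class and $\mu_k=(2k-1)!!$ in the real class.

\subsection{Information content}

Let $\Delta C_1,\Delta C_2,\dots$ be slopes of the cost along a walk in parameter space. Given $\epsilon\ge0$, assign the symbol $-$, $\odot$ or $+$ to each slope according to whether it lies below, inside or above $[-\epsilon,\epsilon]$. If $p_{ab}$ is the frequency of the consecutive pair $ab$, the IC is
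\begin{equation}
H(\epsilon)=-\sum_{a\ne b}p_{ab}\log_6p_{ab}.
\end{equation}
Its maximum $H_M$ is attained at $\epsilon_M$. The estimator of the gradient norm in~\cite{source} is $\epsilon_M\sqrt m$, and $H_M\approx0.8$ is described there as a common value.

\section{The law of the global cost}\label{sec:law}

\subsection{Universality}

\begin{theorem}[Universal law]\label{th:law}
Fix an admissible ansatz. There are $a,A,L_0>0$ such that, for $L\ge L_0$, the limit
\begin{equation}
\kappa_L=\lim_{n\to\infty}\frac1n\log\E w^2
\end{equation}
exists and satisfies $e^{-AL}\le\kappa_L\le e^{-aL}$. Now let $n,L\to\infty$.
\begin{itemize}
\item[(i)] If $n\kappa_L\to x\in[0,\infty)$, then
\begin{equation}\label{eq:law}
w\ \Longrightarrow\ w_0\,e^{\sqrt x\,\mathcal N-x/2},\qquad
\E w^k\to\mu_k\,e^{k(k-1)x/2}\quad(k=1,2,\dots),
\end{equation}
where $\mathcal N$ is a standard real Gaussian independent of $w_0$.
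\item[(ii)] If $n\kappa_L\to\infty$, then $(\log w)/(n\kappa_L)\to-1/2$ in probability.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:law}. The block enters only through its class and the number $\kappa_L$. In particular, as $n,L\to\infty$, the Porter--Thomas law holds if and only if $n\kappa_L\to0$. For every admissible ansatz it therefore sets in at depth $\Theta(\log n)$.

In the rest of this section the ansatz is admissible and $L$ is large. Constants may depend on the block and on the moment order $k$. Asymptotic notation refers to $L\to\infty$ and is uniform over initial vectors.

\subsection{The cost as a product along the chain}

We read the circuit from left to right, as in simulation algorithms for shallow circuits~\cite{napp}. The $j$-th \emph{diagonal} consists of the blocks $(2j-2+r,r)$, applied in the order $r=L,\dots,1$. The incomplete diagonals $j\le0$ prepare a random state $\psi_0$ of the first $L-1$ qubits. Diagonal $j\ge1$ takes $L-1$ active qubits and two fresh qubits in the state $|00\rangle$, and performs the last operations on qubits $2j-1$ and $2j$. Project these two qubits on $\langle00|$ and multiply by $2$. This defines independent, identically distributed matrices $M_j$ of size $2^{L-1}$.

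For a unit vector $\psi$ put
\begin{equation}
R_j=\|M_j\cdots M_1\psi\|^2,\qquad \psi_j=R_j^{-1/2}M_j\cdots M_1\psi,\qquad 1+b_j=R_j/R_{j-1}\in[0,4].
\end{equation}
Then $(\psi_j)$ is a Markov chain, and we write $\mathcal F_j$ for the information in the diagonals up to $j$. By (A1), $\E[b_j|\mathcal F_{j-1}]=0$. Thus $R_j$ is a martingale, and it is almost surely positive because it is a nonzero trigonometric polynomial. For $n\ge12L$ and $J=n/2-6L$, the chain started at $\psi_0$ gives
\begin{equation}\label{eq:product}
w=R_J\,w_{\rm end}.
\end{equation}
Here $w_{\rm end}$ is $2^{12L}$ times the probability that the remaining blocks, applied to $\psi_J$ and fresh qubits, produce zeros on the last $12L$ qubits.

\begin{lemma}[Loss of memory]\label{le:moments}
Fix $k\ge2$, and put $F_j(\psi)=\E_\psi R_j^k$ and $\ell_k=(k+4)L$. There is $a>0$ such that the following hold.
\begin{itemize}
\item[(i)] $1\le F_j(\psi)\le e^{o(L)}$ for $j=O(L)$.
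\item[(ii)] There is $v_k\in[0,e^{-aL}]$, independent of $\psi$, such that
$|F_{j+1}(\psi)/F_j(\psi)-1-v_k|\le e^{-aiL}$ for all integers $i\ge1$ and $j\ge i\ell_k$.
\item[(iii)] For the chain started at $\psi_0$, $\E R_j^k\le1+e^{-aL}$ whenever $j\le e^{aL}$.
\item[(iv)] $\mu_k-o(1)\le\E[w_{\rm end}^k\,|\,\psi_J=\psi]\le\mu_kF_{4L}(\psi)+o(1)$.
\item[(v)] The number $v:=v_2$ satisfies $v\ge e^{-AL}$ for some constant $A$.
\end{itemize}
\end{lemma}
The proof is in Appendices~\ref{app:insertion} and~\ref{app:moments}. We show that a Haar-random gate can be inserted in the middle of any window of length $O(L)$ while changing its moments only by $e^{-\Omega(L)}$. The argument combines a spectral gap, as in~\cite{bhh}, with a faster decay of large norms, in the spirit of the spectral profile method~\cite{goel}.

\subsection{Excluding rare large steps}

Lemma~\ref{le:moments} leaves two possibilities. The variance $v$ of a step could come from small fluctuations, which would add up to a Gaussian. It could also come from steps of order one that occur with probability $v$, such as places where the circuit nearly disconnects. The limit law would then depend on the block. The next lemma rules this out. It holds for any circuit geometry and any number of angles.

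\begin{lemma}\label{le:rare}
For each $L$ let $\xi(\theta)=\langle\phi|U(\theta)^\dagger OU(\theta)|\phi\rangle$, with $\phi$ a unit vector and $O$ Hermitian. Here $U$ consists of fixed unitaries and rotations $e^{-i\theta_sP_s/2}$, with $P_s$ Hermitian, $P_s^2=1$, and independent uniform angles. Suppose that, for constants $a,A>0$,
\begin{equation}
\|O\|\le e^{AL},\qquad e^{-AL}\le\E\xi^2\le e^{-aL},\qquad \E|\xi|^p\le e^{o(L)}\ \text{ for every fixed }p .
\end{equation}
Then $\limsup_{L\to\infty}L^{-1}\log(\E\xi^4/\E\xi^2)<0$.
\end{lemma}
The proof is in Appendix~\ref{app:rare}. It moves the measure proportional to $\xi^4$ toward the uniform one, one coordinate at a time as in~\cite{talagrand}, and continues this motion to complex times. Its last step is a version of the obstruction to rapidly decreasing polynomials in~\cite{ivanov}.

\begin{lemma}[A single step]\label{le:step}
There are $c>0$, $\eta\le e^{-cL}$ and $j_0=e^{o(L)}$ such that, for every $\psi$ and every $j\ge j_0$,
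\begin{equation}
\Pr\nolimits_\psi(|b_j|>\eta)\le e^{-cL}v,\qquad
|\E_\psi b_j^2-v|\le e^{-cL}v,\qquad
\E_\psi\big|\log(1+b_j)-b_j+\tfrac12b_j^2\big|\le e^{-cL}v .
\end{equation}
Moreover, $v_k=\binom k2v\,(1+o(1))$ for each fixed $k\ge2$.
\end{lemma}
The proof is in Appendix~\ref{app:step}.

\section{Information content and barren plateaus}\label{sec:ic}

We now keep the depth fixed and let the number of qubits grow.

\begin{theorem}[Typical and average gradients]\label{th:fixed}
Fix an admissible ansatz. There are $c,L_0>0$ such that the following holds for every fixed $L\ge L_0$ as $n\to\infty$. Let
\begin{equation}
\mathcal I_n=\left[\,2^{-n}e^{-(1+e^{-cL})n\kappa_L/2},\ \ 2^{-n}e^{-(1-e^{-cL})n\kappa_L/2}\,\right].
\end{equation}
\begin{itemize}
\item[(i)] Both $(\E C^2)^{1/2}$ and $(\E\|\nabla C\|^2)^{1/2}$ equal $2^{-n}e^{n\kappa_L/2+o(n)}$.
\item[(ii)] With probability tending to one, $C$ and $\|\nabla C\|$ lie in $\mathcal I_n$.
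\item[(iii)] Suppose each slope $\Delta C_i$ is either the difference quotient between two independent uniform points, or the derivative at a uniform point in an independent isotropic direction. The number of slopes and their mutual dependence are arbitrary. With probability tending to one, every $\epsilon$ with $H(\epsilon)\ge1/2$ satisfies $\epsilon\sqrt m\in\mathcal I_n$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:fixed}.

Whenever $H_M\ge1/2$, the estimator $\epsilon_M\sqrt m$ therefore follows the gradient that an optimizer meets at a random starting point. It falls below the root-mean-square gradient by a factor exponential in $n$. The Gaussian approximation used in~\cite{source} to connect the two assumes that the gradient norm has a single scale, which is not the case here.

\section{Scaling exponents and pre-factors}\label{sec:prefactors}

In the parametrization $2^{\alpha n}$, Theorem~\ref{th:fixed} reads
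\begin{equation}
\alpha_{\rm rms}=-1+\frac{\kappa_L}{2\log2},\qquad
\alpha_{\rm typ}=-1-\frac{\kappa_L}{2\log2}\,\big(1\pm e^{-cL}\big).
\end{equation}
The typical exponent is below $-1$ and approaches $-1$ exponentially fast in the depth. This is the trend of the fits in~\cite{source}. If $L$ is large and $L'\ge(2A/a)L$, then $\kappa_{L'}\le\kappa_L^2$. Passing from depth $L$ to depth $L'$ then increases the typical gradient by a factor exponential in $n$, although it decreases the root-mean-square gradient by such a factor.

In the scaling window the pre-factor is universal too. Two independent uniform points of $[0,2\pi)^m$ are at distance $2\pi\sqrt{m/6}\,(1+o(1))$ with probability tending to one. Theorem~\ref{th:law} thus has an immediate consequence.

\begin{corollary}
For an admissible ansatz, let $n,L\to\infty$ with $n\kappa_L\to x<\infty$, and let the walk visit independent uniform points. Then
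\begin{equation}
2^n\sqrt m\,(\Delta C_1,\Delta C_2)\ \Longrightarrow\ \frac{\sqrt6}{2\pi}\,(w_2-w_1,\ w_3-w_2),
\end{equation}
where $w_1,w_2,w_3$ are independent and have the limit law in~\eqref{eq:law}.
\end{corollary}
As functions of $2^n\epsilon\sqrt m$, the limiting pair probabilities in the IC depend only on $x$ and on the class of the ansatz.

\section{Conclusions}\label{sec:conclusions}

For admissible circuits on an open chain, the growth rate of the second moment determines the entire limit law of the global cost. At large fixed depth it also determines the typical gradient, whose correction to the exponent $-1$ has the opposite sign from that of the average.

These results are asymptotic. They give no quantitative prediction at the sizes $n\le14$ simulated in~\cite{source}, and we have neither computed $\kappa_L$ nor shown that it decreases with each added row. The conjecture of~\cite{cdl} also covers periodic chains, higher dimensions and time-periodic circuits, which we have not treated. For discrete gate sets, a substitute for Lemma~\ref{le:rare} would be needed.

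\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{le:examples}}\label{app:examples}

Condition (A1) follows from $YR_Y(\theta)\propto R_Y(\theta+\pi)$ and $YR_Z(\theta)=R_Z(-\theta)Y$.

In case (a), the group in (A2) contains $SU(2)\otimes SU(2)$ and its conjugate by $W$. The local algebra $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$ is maximal in $\mathfrak{su}(4)$, and an entangling gate does not normalize it. This proves (A2). For (A3), evolve $Z_i$ backward through everything except the first single-qubit gates. The result is $\sum_Pc_PP$, supported on at most $2L$ qubits, with $\sum_P c_P^2=1$. The three Bloch coordinates of $R_ZR_YR_Z|0\rangle$ are centered and uncorrelated, with variances at least $1/4$. Hence $\E\langle Z_i\rangle^2\ge4^{-2L}$.

In case (b), the generators $Y\otimes1$, $1\otimes Y$, $Y\otimes Z$ and $Z\otimes Y$ produce $\mathfrak{so}(4)$. Expand $\langle Z_i\rangle$ in orthogonal monomials in the sines and cosines of the angles. Since CZ commutes with $Z_i$, the product of the cosines of the $2L$ angles on qubit $i$ has coefficient one. Hence $\E\langle Z_i\rangle^2\ge2^{-2L}$. $\square$

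\subsection{Inserting a Haar-random gate}\label{app:insertion}

Fix $k$. The moment operator of a random circuit $U$ on $q$ qubits is $T=\E[U^{\otimes k}\otimes\bar U^{\otimes k}]$. It is a contraction on the Euclidean space $(\F^{2^q})^{\otimes2k}$, whose $2k$ factors we call legs. Haar-random gates are unitary in the complex class and orthogonal in the real class.

The moment operator $\Pi_I$ of a Haar-random gate on an interval $I$ is an orthogonal projection. It absorbs the moment operator of any block inside $I$. On the qubits of $I$, its range is spanned by $\mu_k$ unit vectors $e_\pi^{\otimes I}$~\cite{collins}. Here $\pi$ is a pairing of the legs, which in the complex class must match legs of $U$ with legs of $\bar U$. The vector $e_\pi$ is $2^{-k/2}$ times the corresponding product of Kronecker deltas. Distinct $e_\pi$ have overlap at most $1/2$, so for long intervals
\begin{equation}\label{eq:projector}
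\Pi_I=\sum_\pi(|e_\pi\rangle\langle e_\pi|)^{\otimes I}+O(2^{-|I|}),\qquad
\Pi_I\le2\sum_\pi(|e_\pi\rangle\langle e_\pi|)^{\otimes I}.
\end{equation}

A \emph{sweep} on $I$ is a circuit of depth at most six with exactly one block on each bond of $I$. A tensor, viewed as a multilinear form, is \emph{tame} if it is an average of tensors $\sigma$ that satisfy
\[
|\sigma(x_1,\dots,x_{2k})|\le\prod_i\|A_ix_i\|
\]
for some matrices $A_i$ of Hilbert--Schmidt norm at most one. Moment operators preserve tameness.

Contract a tame tensor with Kronecker deltas on some of the qubits, using any pairing at each qubit. The result has norm at most one. Indeed, each summed index occurs in exactly two factors $\|A_ix_i\|$, so this follows from repeated use of Cauchy--Schwarz. By~\eqref{eq:projector}, disjoint long intervals $I_1,\dots,I_s$ therefore satisfy
\begin{equation}\label{eq:tame}
\|\Pi_{I_1}\cdots\Pi_{I_s}\sigma\|^2\le(2\mu_k)^s\,2^{-k\sum_j|I_j|}\qquad\text{for tame }\sigma .
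\end{equation}

\begin{lemma}\label{le:sweeps}
Assume (A2).
\begin{itemize}
\item[(a)] There are $q_0$ and $\lambda<1$ such that $\|T-\Pi_I\|\le\lambda$ for every sweep on an interval with $|I|\ge q_0$.
\item[(b)] For every $\varepsilon>0$ there is $s$ with the following property. Let $T_1,\dots,T_s$ come from sweeps on $q$ qubits, from which blocks within distance $r_0$ of the ends may be missing. Then $2^{qk}\|T_s\cdots T_1\sigma\|^2\le C_{\varepsilon,r_0}e^{\varepsilon q}$ for every tame $\sigma$. The same holds for the adjoint operators.
\end{itemize}
\end{lemma}

\emph{Proof.} We first show $\|T-\Pi_I\|<1$ when $2^{|I|}>2k$. Suppose $\|T\sigma\|=\|\sigma\|$. An average of isometries preserves the norm of a vector only if they all agree on it. By (A2), the tensor entering each block is then fixed by $SU(4)$, respectively $SO(4)$, on that bond. On such a tensor the block acts as the identity, except in the real class with $\det G=-1$, where it acts as a swap.

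It follows that $\sigma$ is fixed by the two-qubit group on every edge of a graph on $I$. The edges are the bonds, relabelled by the preceding swaps if there are any. The relabelled transpositions generate the same group as the original ones, so the graph is connected. By the universality of complex and of real two-qubit gates, $\sigma$ is fixed by $SU(2^{|I|})$, respectively $SO(2^{|I|})$. In degree $2k<2^{|I|}$ the groups $SO$ and $O$ have the same invariants. Hence $\sigma=\Pi_I\sigma$, as required. For large $K$, let $\lambda_K\in(0,1)$ bound $\|T-\Pi_I\|$ for the finitely many sweeps with $K\le|I|\le6K$.

Among any twelve consecutive bonds of a sweep, some block acts after both of its neighbours. Deleting such a block cannot decrease $\|T\sigma\|$. In this way we can cut $I$ into consecutive pieces $I_1,\dots,I_t$ with lengths between $K$ and $3K$.

(a) We may assume $t\ge3$. Put $Q_j=1-\Pi_{I_j\cup I_{j+1}}$. By~\eqref{eq:projector},
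\[
\|(1-Q_j)(1-Q_{j+1})-\Pi_{I_j\cup I_{j+1}\cup I_{j+2}}\|\le1/4
\]
for large $K$. This implies $Q_jQ_{j+1}+Q_{j+1}Q_j\ge-\frac14(Q_j+Q_{j+1})$~\cite[Lemma 6.3]{fnw}. Thus $Q=\sum_jQ_j$ satisfies $Q^2\ge Q/2$, and its kernel is the range of $\Pi_I$.

The detectability lemma~\cite{aav} concerns a frustration-free sum of projections $Q_j$ with gap $\gamma$, each of which fails to commute with at most $g$ others. It states that the product of the $1-Q_j$, in any order, has squared norm at most $(1+\gamma/g^2)^{-1}$ on the orthogonal complement of the kernel. Let $P_{\rm o}$ and $P_{\rm e}$ be the products of the $1-Q_j$ over odd and even $j$. We obtain $\|P_{\rm o}P_{\rm e}-\Pi_I\|^2\le8/9$. For a unit vector with $\Pi_I\sigma=0$, this gives $\|P_{\rm o}\sigma\|^2+\|P_{\rm e}\sigma\|^2\le1+\sqrt{8/9}$. So one of the two projections, say $P$, has $\|P\sigma\|^2\le0.98$. Cutting the sweep only between the pairs that define $P$ yields
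\[
\|T\sigma\|^2\le\|P\sigma\|^2+\lambda_K^2\|(1-P)\sigma\|^2\le0.98+0.02\lambda_K^2 .
\]

(b) Cut one sweep as above, and retain the pieces that avoid the two end zones. They cover all but at most $2r_0+6K+2$ qubits. For a set $S$ of retained pieces, let $\sigma_S=\prod_{j\in S}(1-\Pi_{I_j})\prod_{j\notin S}\Pi_{I_j}\sigma$. The moment operators of the pieces commute with these projections, so
\[
\|T\sigma\|^2\le\sum_S\lambda_K^{2|S|}\|\sigma_S\|^2 .
\]
Apply~\eqref{eq:tame} to the at most $2^{q/K}$ sets with $|S|<q/K^2$. This gives
\[
2^{qk}\|T\sigma\|^2\le\lambda_K^{2q/K^2}\,2^{qk}\|\sigma\|^2+(4\mu_k)^{q/K}\,2^{k(3q/K+2r_0+6K+2)} .
\]
Choose $K$ so that the last term is $O(e^{\varepsilon q})$, and then $s$ so that $\lambda_K^{2s/K^2}\le2^{-k}$. Iterating from $\|\sigma\|\le1$ proves the claim. The adjoint operators come from the inverse circuits and have the same $\lambda_K$, so the argument applies to them too. $\square$

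A \emph{strip} on $q$ qubits consists of the blocks $(y,r)$ with $r_-(y)\le r\le r_+(y)$. Its left end is straight if $r_+=L$, and slanted if $r_+(y)=\min(y,L)$. Its right end is straight if $r_-=1$, and slanted if $r_-(y)=\max(1,y-q+L+1)$. We require $q=O(L)$, and $q\ge12L$ if an end is slanted.

A \emph{form} is a real-valued homogeneous polynomial of degree $2k$, which in the complex class must have bidegree $(k,k)$. Its norm is the supremum of its absolute value on the unit sphere.

\begin{lemma}\label{le:insert}
Assume (A2). Let $U$ be a strip, and let $B$ be an interval of at least $q_0$ qubits that avoids the $2L$ qubits next to any slanted end. For a unit vector $\phi$ and $p\le q$, put $X=2^{p/2}(\langle0^p|\otimes1)U\phi$. Define $X_V$ in the same way, with an independent Haar-random gate $V$ on $B$ applied just before row $\lfloor(L+2)/3\rfloor$. There is $a>0$ such that every form $f$ of norm at most one satisfies
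\[
|\E f(X)|\le e^{o(L)},\qquad|\E f(X)-\E f(X_V)|\le e^{-aL}.
\]
\end{lemma}

\emph{Proof.} We have $\E f(X)=2^{qk}\langle\omega,T\sigma\rangle$, where $\sigma=\phi^{\otimes k}\otimes\bar\phi^{\otimes k}$ is tame. The tensor $\omega$ is $2^{-(q-p)k}$ times the polarization of $f$, composed with $\langle0^p|\otimes1$ on each leg. Up to a constant factor it is tame, with $A_i=2^{-(q-p)/2}\langle0^p|\otimes1$.

Put $h_1=(r_-+2r_+)/3$ and $h_2=(2r_-+r_+)/3$. Both functions are $\frac23$-Lipschitz, so $r-h_i(y)$ decreases by at least $1/3$ from a block to any later block that shares a qubit with it. We may therefore write $T=T_{\rm out}T_{\rm mid}T_{\rm in}$, where $T_{\rm in}$ contains the blocks with $r>h_1(y)$ and $T_{\rm out}$ those with $r\le h_2(y)$.

The positions for which $r-h_i(y)$ lies in a given half-open interval of length two form a sweep. For fixed $s$, the last $s$ such sweeps of $T_{\rm in}$ and the first $s$ of $T_{\rm out}$ are complete, except within distance $O(s)$ of a slanted end. Lemma~\ref{le:sweeps}(b), with $\varepsilon$ arbitrarily small, gives
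\[
2^{qk/2}\|T_{\rm in}\sigma\|\le e^{o(L)},\qquad 2^{qk/2}\|T_{\rm out}^\dagger\omega\|\le e^{o(L)} .
\]
This proves the first claim.

Inserting $V$ places $\Pi_B$ between $T_{\rm out}$ and $T_{\rm mid}$. It remains to bound $\|(1-\Pi_B)T_{\rm mid}\|$. For $B\subset B'$ we have $1-\Pi_B=(1-\Pi_B)(1-\Pi_{B'})$. We may thus enlarge $B$ so that no block in the last row of $T_{\rm mid}$ crosses its boundary. Blocks outside the causal past of $B$ can be moved past $1-\Pi_B$ and discarded. The remaining blocks, taken two rows at a time, form at least $L/7$ sweeps $T_i$ on intervals $B\subset B_1\subset B_2\subset\cdots$. Since $(1-\Pi_{B_i})T_i=(T_i-\Pi_{B_i})(1-\Pi_{B_i})$, Lemma~\ref{le:sweeps}(a) gives $\|(1-\Pi_B)T_{\rm mid}\|\le\lambda^{L/7}$. $\square$

We also need to compare $V$ with a Gaussian matrix. Let $d=2^{|B|}$ and condition on all the blocks. The coordinates of $X_V$ then have the form $\sqrt d\,\mathrm{tr}(V\Lambda_\alpha)$, with fixed matrices $\Lambda_\alpha$. Put $\|\Lambda\|^2=\sum_\alpha\|\Lambda_\alpha\|_2^2=\E_V\|X_V\|^2$. Define $X_\Gamma$ by replacing $\sqrt d\,V$ with a matrix $\Gamma$ of independent standard Gaussians in $\F$.

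By the Weingarten formula~\cite{collins}, moments of order $2k$ of $\sqrt d\,V$ are sums over a pairing $\pi$ of the row indices and a pairing $\pi'$ of the column indices, with coefficients $\delta_{\pi\pi'}+O(1/d)$. For $\Gamma$ the coefficients are $\delta_{\pi\pi'}$. Each term is a product of traces of products of at least two matrices $\Lambda_\alpha$, possibly transposed or conjugated. It is bounded by the product of their Hilbert--Schmidt norms. Summing over coordinates gives
\begin{equation}\label{eq:gauss}
|\E_Vf(X_V)-\E_\Gamma f(X_\Gamma)|\le O\big(2^{(q-p)k}/d\big)\,\|f\|\,\|\Lambda\|^{2k}.
\end{equation}
Moreover, $\E\|\Lambda\|^{2k}\le\E\|X_V\|^{2k}\le e^{o(L)}$ by Jensen's inequality and Lemma~\ref{le:insert}.

\subsection{Proof of Lemma~\ref{le:moments}}\label{app:moments}

We decrease $a$ finitely many times without renaming it.

(i) The vector $M_\ell\cdots M_1\psi$ is the vector $X$ of a strip with two slanted ends, $q=2\ell+L-1$ and $p=2\ell$. Apply Lemma~\ref{le:insert} to $f=\|\cdot\|^{2k}$. Small $j$ and the lower bound follow because $F_0=1$ and $F_j$ is nondecreasing in $j$.

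(ii) Let $(\mathcal Tf)(\psi)=\E f(M_1\psi)$ act on forms. Take $\ell\in\{\ell_k,\ell_k+1\}$ and insert $V$ on $B=[2L+1,2\ell-2L]$, so that $d\ge2^{(2k+4)L}$. The central bonds are $6L$ if $\ell=\ell_k$, and $6L,6L+1,6L+2$ otherwise.

Consider the blocks before $V$ that lie on a central bond or in the causal future of such a block. They are all inside $B$, so they can be absorbed into $V$. The same is true of the blocks after $V$ that lie on a central bond or in the causal past of such a block. The blocks that remain do not connect the two sides, so
\[
\Lambda_\alpha=\Lambda^{\rm left}\otimes\Lambda^{\rm mid}\otimes\Lambda^{\rm right}_\alpha ,
\]
where $\Lambda^{\rm mid}$ is $1$ or $|00\rangle\langle00|$. We include the normalization $2^\ell/\sqrt d=2^{2L}$ in the left factor. The left and right factors are independent, their laws are the same for both values of $\ell$, and only the left factor depends on $\psi$.

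Hence $X_\Gamma$ has the law of $\|\Lambda^{\rm left}\|_2\,X'$, where $X'$ is independent of $\Lambda^{\rm left}$ and its law involves neither $\psi$ nor $\ell$. Define the rank-one operator $(\mathcal Sf)(\psi)=\E\|\Lambda^{\rm left}\|_2^{2k}\,\E f(X')$. Lemma~\ref{le:insert} and~\eqref{eq:gauss} give
\begin{equation}\label{eq:rankone}
\|\mathcal T^{\ell_k}-\mathcal S\|\le e^{-aL},\qquad\|\mathcal T^{\ell_k+1}-\mathcal S\|\le e^{-aL}.
\end{equation}

Put $\rho_j=F_{j+1}/F_j$. By~\eqref{eq:rankone}, $1\le\rho_{\ell_k}\le1+2e^{-aL}$. Since $F_{j+1}(\psi)=\E_\psi[R_1^kF_j(\psi_1)]$, each value of $\rho_{j+1}$ is a weighted average of values of $\rho_j$. The intervals $[\min\rho_j,\max\rho_j]$ are therefore nested.

To bound their lengths, give the tensor square of the space of forms the projective norm. The operator $\mathcal S\otimes\mathcal S$ annihilates antisymmetric tensors. On those tensors, $\mathcal T^{\ell_k}\otimes\mathcal T^{\ell_k}$ thus has norm at most $e^{-aL}(\|\mathcal T^{\ell_k}\|+\|\mathcal S\|)\le e^{-aL/2}$. Apply it $i$ times to $F_1\otimes F_0-F_0\otimes F_1$ and evaluate at $(\psi,\psi')$. For $j=i\ell_k$ we obtain
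\[
|F_{j+1}(\psi)F_j(\psi')-F_j(\psi)F_{j+1}(\psi')|\le2\cdot4^ke^{-aiL/2}.
\]
Since $F_j\ge1$, the same bound holds for $|\rho_j(\psi)-\rho_j(\psi')|$. The intervals shrink to a point $1+v_k$, and (ii) follows.

(iii) From $\psi_0$, the variable $R_{\ell_k}$ is $\|X\|^2$ for a strip with straight ends, $p=2\ell_k$ and $q=p+2L$. Let $B$ contain all its qubits. The output state is then Haar-random, so $\E\|X_V\|^{2k}=1+O(4^{-L})$. Each further step multiplies $\E R_j^k$ by at most $1+2e^{-aL}$.

(iv) The variable $w_{\rm end}$ is $|X|^2$ for a strip with a slanted left end, a straight right end and $p=q=12L$. Take $B=[2L+1,12L]$. By Lemma~\ref{le:insert} and~\eqref{eq:gauss}, its $k$-th moment is $\mu_k\E\|\Lambda\|^{2k}+o(1)$. By (A1), $\E\|\Lambda\|^2=1$, which gives the lower bound.

After averaging over $V$ alone, the last $4L$ output qubits are maximally mixed and uncorrelated with the others. Thus $\|\Lambda\|^2=\E_V\|\tilde X_V\|^2$, where $\tilde X$ is defined with $p=8L$. By Jensen's inequality and Lemma~\ref{le:insert},
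\[
\E\|\Lambda\|^{2k}\le\E\|\tilde X\|^{2k}+o(1)=F_{4L}(\psi)+o(1).
\]

(v) From $\psi_0$ we have $R_j=\sum_{S\subset[1,2j]}\langle Z_S\rangle$, where $Z_S=\prod_{i\in S}Z_i$. The terms are orthogonal by (A1). Keep only the subsets of a progression of qubits with spacing $2L+2$. Their light cones are disjoint, so (A3) gives $\E R_j^2\ge(1+e^{-A_0L})^{j/(L+1)-3}$. Letting $j\to\infty$ yields $1+v\ge(1+e^{-A_0L})^{1/(L+1)}$. $\square$

\subsection{Proof of Lemma~\ref{le:rare}}\label{app:rare}

Suppose instead that $\E\xi^4\ge e^{-o(L)}\E\xi^2$ along a subsequence. Put $\beta=-\log\E\xi^2\in[aL,AL]$. Let $\nu$ have density $\xi^4/\E\xi^4$ with respect to the uniform measure, let $D$ be its relative entropy, and put $u_0=\E_\nu\log|\xi|$. For every $p>0$, Jensen's inequality gives
\[
\frac12\log\frac{\E\xi^4}{\E\xi^2}\le u_0\le\frac1p\log\frac{\E|\xi|^{4+p}}{\E\xi^4}\le\frac{AL+o(L)}p .
\]
Hence
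\begin{equation}\label{eq:uzero}
u_0=o(L),\qquad D=4u_0-\log\E\xi^4\le\beta+o(L).
\end{equation}

\emph{Transport.} Number the angles in the order in which their gates act. Let $f_s$ be the conditional density under $\nu$ of $\theta_s$ given $\theta_{<s}$, with respect to $d\theta_s/2\pi$. Set $f_s=1$ where this is undefined. It is a nonnegative trigonometric polynomial of degree at most four and mean one, so $f_s\le9$. Its relative entropy $D_s$ satisfies $\sum_s\E_\nu D_s=D$.

Let $\zeta_s(\theta_{\le s})$ be the periodic primitive of $f_s-1$ in $\theta_s$, normalized by
\begin{equation}\label{eq:centered}
\E_\nu[\zeta_s\,|\,\theta_{<s}]=0 .
\end{equation}
Then $|\zeta_s|\le2\pi\|f_s-1\|_1$, and Pinsker's inequality gives $\sum_s\E_\nu\zeta_s^2\le8\pi^2D$.

For real $|t|\le1/16$, the map $\theta\mapsto\theta+t\zeta(\theta)$ is triangular. In each coordinate it is a circle diffeomorphism with derivative $1+t(f_s-1)\ge1/2$. The image of $\nu$ has relative entropy
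\[
D(t)=D-\sum_s\E_\nu\log\big(1+t(f_s-1)\big).
\]
For $t\ge0$, concavity gives $\log(1-t+tf_s)\ge t\log f_s$, so $D(t)\le(1-t)D$. For $t\le0$, we use $-\log(1+y)\le-y+y^2$ on $y\ge-1/2$. Since $f_s\le9$, we also have $\|f_s-1\|_2^2\le18D_s$. Together these give $D(t)\le D+18(|t|+9t^2)D\le3D$.

\emph{Real times.} Extend $\xi$ to an entire function and define
\[
u(z)=\E_\nu\log|\xi(\theta+z\zeta)|,\qquad z\in\mathbb C .
\]
This function is subharmonic, and $u(0)=u_0$. For real $|t|\le 1/16$, the entropy inequality gives $u(t)\le(D(t)+\log\E|\xi|^p)/p$. Take $p=2$ for $t\ge0$, and $p$ arbitrarily large for $t\le0$. With~\eqref{eq:uzero} we obtain, uniformly in $|t|\le1/16$,
\begin{equation}\label{eq:realtimes}
u(t)/L\le-\tfrac a2\max(t,0)+o(1).
\end{equation}

\emph{Complex times.} We have $\xi(\theta+z\zeta)=\langle U(\theta+\bar z\zeta)\phi,\,OU(\theta+z\zeta)\phi\rangle$. Let $\tau=\mathrm{Im}\,z$, and let $\phi_s$ be the normalized vector entering rotation $s$ of $U(\theta+z\zeta)$. It depends only on $\theta_{<s}$. By Hoeffding's lemma, this rotation increases the logarithm of the squared norm by
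\[
\log\langle\phi_s|e^{\tau\zeta_sP_s}|\phi_s\rangle\le\tau\zeta_s\langle\phi_s|P_s|\phi_s\rangle+\tau^2\zeta_s^2/2 .
\]
The linear term has mean zero by~\eqref{eq:centered}. Therefore $u(z)\le AL+4\pi^2\tau^2D$. In particular, $u/L$ is bounded above by a constant on $|z|\le1/16$.

\emph{Contradiction.} In the upper half-plane, the function
\[
g(z)=\mathrm{Im}\,z\,\log|z|+\mathrm{Re}\,z\,(\arg z-\pi)
\]
is harmonic and has boundary values $-\pi\max(t,0)$. Let $\varpi$ be the harmonic measure of the arc of the upper half-disc of radius $1/16$, so that $\varpi(z)=O(|z|)$. By~\eqref{eq:realtimes} and the maximum principle,
\[
u/L\le\frac a{2\pi}\,g+O(1)\,\varpi+o(1)
\]
on that half-disc. The reflected bound holds on the lower half-disc. The sub-mean value property on a circle of radius $\varrho$ now gives
\[
u_0/L\le\frac a{\pi^2}\,\varrho\log\varrho+O(\varrho)+o(1).
\]
For a small fixed $\varrho$, the right side is eventually below a negative constant. This contradicts~\eqref{eq:uzero}. $\square$

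\subsection{Proof of Lemma~\ref{le:step}}\label{app:step}

By Lemma~\ref{le:moments}(ii) and (v), we can choose $\ell=O(L)$ so that, for $k=2$, the error in (ii) is at most $e^{-L}v$ for $j\ge\ell$. The variable $\xi=R_{\ell+1}-R_\ell=R_\ell b_{\ell+1}$ is the expectation value of an observable of norm at most $4^{\ell+1}$. It satisfies
\[
\E_\psi\xi^2=\E_\psi R_{\ell+1}^2-\E_\psi R_\ell^2=v\,e^{o(L)},
\]
and all its moments are at most $e^{o(L)}$. Apply Lemma~\ref{le:rare}, choosing for each $L$ the $\psi$ that maximizes $\E_\psi\xi^4$. This gives $c_0>0$ with
\begin{equation}\label{eq:fourth}
\sup_\psi\E_\psi[R_\ell^4b_{\ell+1}^4]\le e^{-c_0L}v .
\end{equation}

\emph{Large steps.} Put $\eta=e^{-c_0L/8}$ and $\delta=e^{-c_0L/16}$. Call an index $j$ \emph{bad} if $|b_j|>\eta$. Call a bad index $j>\ell$ \emph{fresh} if $R_{j-1}/R_{j-1-\ell}\ge\delta$. By~\eqref{eq:fourth} and the Markov property, a given index is fresh with probability at most $e^{-c_0L/4}v$.

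Let $\mathcal B_i$ be the event that $((i-1)\ell,i\ell]$ contains a bad index, and $\mathcal A_i$ the event that it contains a fresh one. Let $\mathcal D_i$ be the event that $R_j/R_{j'}<\delta$ for some $j'\le j$ in $[(i-2)\ell,i\ell]$. For $i\ge2$,
\begin{equation}\label{eq:inclusion}
\mathcal B_i\subset\mathcal A_i\cup(\mathcal D_i\cap\mathcal B_{i-1}).
\end{equation}
Indeed, if the first bad index $j$ of the window is not fresh, then $\mathcal D_i$ occurs. Since $(1-\eta)^\ell>\delta$, one of the $\ell$ indices before $j$ is then bad, and it must belong to the previous window.

Next we bound the probability of $\mathcal D_i$. From any initial vector, let $\mathcal G$ be the event that $\delta^{1/2}\le R_j\le\delta^{-1/2}$ for all $j\le2\ell$. Optional stopping, Doob's inequality and Cauchy--Schwarz give
\[
\E[R_{2\ell};\mathcal G^c]\le\delta^{1/2}+(\E R_{2\ell}^2)^{1/2}\delta^{1/4}\le1/2 .
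\]
Therefore $\Pr(\mathcal G)\ge1/(4\E R_{2\ell}^2)\ge p_0$, with $p_0=e^{-o(L)}$ independent of the initial vector. It follows that $\Pr(\mathcal D_i|\mathcal F_{(i-2)\ell})\le1-p_0$.

Iterate~\eqref{eq:inclusion} $s=2\lceil L^2/p_0\rceil$ times, and apply this bound to every second $\mathcal D_i$. For $i>s$ we get $\Pr(\mathcal B_i)\le s\ell e^{-c_0L/4}v+e^{-L^2}$. Hence
\begin{equation}\label{eq:bad}
\Pr\nolimits_\psi(j\text{ is bad})\le e^{-c_0L/5}v\qquad\text{for }j>s\ell=e^{o(L)} .
\end{equation}
Since $v\ge e^{-AL}$, H\"older's inequality with a large fixed exponent has the following consequence. A variable whose moments are all at most $e^{o(L)}$ contributes at most $e^{-cL}v$ to an expectation on the event that one of $O(L)$ given indices beyond $s\ell$ is bad.

\emph{Moments of a step.} Fix $k\ge2$. Choose $\ell'=O(L)$ so that the error in Lemma~\ref{le:moments}(ii) is at most $e^{-L}v$ at $\ell'$. For $j>s\ell+\ell'$ put $R=R_{j-1}/R_{j-1-\ell'}$. Then
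\[
\E\big[R^k\big((1+b_j)^k-1-kb_j\big)\big]=\big(v_k+O(e^{-L}v)\big)\,\E R^k .
\]
If no index in $[j-\ell',j]$ is bad, then $R=1+O(L\eta)$ and $(1+b_j)^k-1-kb_j=\binom k2b_j^2(1+O(\eta))$. The complementary event contributes $O(e^{-cL}v)$ to each expectation. Thus
\[
\tbinom k2\,\E b_j^2=v_k\big(1+O(e^{-cL})\big)+O(e^{-cL}v).
\]
The case $k=2$ proves the claim on $\E b_j^2$, with $j_0=(s+1)\ell+1$. The other cases then prove the claim on $v_k$.

\emph{The logarithm.} Given $\mathcal F_{j-1}$, the variable $1+b_j$ is a nonnegative trigonometric polynomial of mean one, with degree at most one in each of $O(L)$ angles. Reveal these angles one at a time. The ratio of successive conditional means has the form $1+\gamma\cos(\theta-\varphi)$ with $0\le\gamma\le1$. Its logarithm is bounded in absolute value by $|\log(1+\cos(\theta-\varphi))|$, which has moments of all orders. Hence
\begin{equation}\label{eq:logs}
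\E\big[\,|\log(1+b_j)|^p\,\big|\,\mathcal F_{j-1}\big]=O(L^p)\qquad\text{for each fixed }p\ge1 .
\end{equation}
Bad steps therefore contribute at most $e^{-cL}v$ to the remainder $|\log(1+b_j)-b_j+b_j^2/2|$. On other steps the remainder is at most $\eta b_j^2$. Decreasing $c$ completes the proof. $\square$

\subsection{Proof of Theorem~\ref{th:law}}\label{app:law}

For fixed $L$, the conditional second moment of $w_{\rm end}$ lies between $1$ and a constant. By~\eqref{eq:product} and Lemma~\ref{le:moments}(ii), $\kappa_L$ exists and equals $\frac12\log(1+v)$. Its bounds follow from parts (ii) and (v) of that lemma.

Now let $n,L\to\infty$. By passing to subsequences, we may treat the cases $n<12L$ and $n\ge12L$ separately. In the first case $n\kappa_L\to0$. Lemma~\ref{le:insert}, with $B$ the whole chain, gives $\E w^k\to\mu_k$. These moments determine the law of $w_0$, so the theorem holds.

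In the second case we use~\eqref{eq:product}, noting that $Jv=n\kappa_L(1+o(1))+o(1)$.

\emph{The end factor.} The ratio $R_{J+4L}/R_J$ is within $e^{-\Omega(L)}$ of one, except with probability $e^{-\Omega(L)}$. This follows from Lemma~\ref{le:step} if $J\ge j_0$. Otherwise it follows from Lemma~\ref{le:moments}(iii) and Chebyshev's inequality. All moments of the ratio are at most $e^{o(L)}$, so they all tend to one. Since $F_{4L}\ge1$, we conclude that $F_{4L}(\psi_J)\to1$ in probability for every $k$. By Lemma~\ref{le:moments}(iv), the conditional law of $w_{\rm end}$ given $\mathcal F_J$ converges in probability to that of $w_0$. In particular, $w_{\rm end}$ is asymptotically independent of $R_J$.

\emph{The product.} By Lemma~\ref{le:moments}(iii), $R_{\min(J,j_0)}\to1$ in probability. All sums below run over $j_0<j\le J$, and we note that $j_0v\to0$. Put $y_j=b_j^2\mathbf 1_{|b_j|\le\eta}$. Lemma~\ref{le:step} and the Markov property give $\E[y_j|\mathcal F_{j-j_0}]=v(1+O(e^{-cL}))$. The variables $y_j-\E[y_j|\mathcal F_{j-j_0}]$ are uncorrelated at distance $j_0$ or more. Their sum thus has second moment $O(j_0\eta^2Jv)$. Using Lemma~\ref{le:step} again, we find
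\begin{equation}
\E\Big|\sum b_j^2-Jv\Big|=o(1+Jv),\qquad
\E\Big|\sum\log(1+b_j)-\sum b_j+\tfrac12Jv\Big|=o(1+Jv).
\end{equation}
The martingale $\sum b_j$ has variance at most $2Jv$. This proves (ii), as well as convergence in law when $x=0$.

For $0<x<\infty$ we also have $\E\max_jb_j^2\le\eta^2+9e^{-cL}Jv\to0$. We apply the martingale central limit theorem~\cite{mcleish}: if the largest increment tends to zero in $L^2$ and the sum of squared increments tends to $x$ in probability, then the sum converges in law to $\sqrt x\,\mathcal N$. This gives the limit law in~\eqref{eq:law}.

\emph{The moments.} Suppose $Jv\to x<\infty$. Lemma~\ref{le:moments}(iii) covers the first $O(L)$ steps. By part (ii) of that lemma and Lemma~\ref{le:step}, each later step multiplies $\E R_j^k$ by $1+\binom k2v(1+o(1))$. Both $\E R_J^k$ and $\E R_{J+4L}^k$ therefore tend to $e^{\binom k2x}$. Finally, Lemma~\ref{le:moments}(iv) gives
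\[
(\mu_k-o(1))\,\E R_J^k\le\E w^k\le(\mu_k+o(1))\,\E R_{J+4L}^k .\qquad\square
\]

\subsection{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Here $L$ is fixed and large, $m=\Theta(n)$, and limits refer to $n\to\infty$. Given $\mathcal F_J$, the variable $w_{\rm end}$ has mean one. By Lemma~\ref{le:moments}(iv), its conditional variance is at least $1/2$.

(i) The function $w$ has degree at most one in each angle. Parseval's identity gives
\[
\tfrac12\E R_J^2\le\mathrm{Var}\,w\le\E\|\nabla w\|^2\le m\,\E w^2 .
\]
Both extremes equal $e^{n\kappa_L+o(n)}$.

(ii) For $j>j_0$, Lemma~\ref{le:step} gives
\[
\E[\log(1+b_j)|\mathcal F_{j-j_0}]=-\tfrac v2\big(1+O(e^{-cL})\big).
\]
The deviations from these conditional means are uncorrelated at distance $j_0$ or more, and they are bounded in $L^2$ by~\eqref{eq:logs}. Their average thus tends to zero in $L^2$. The argument for~\eqref{eq:logs} also bounds $\log w_{\rm end}$ in $L^2$, uniformly in $n$. This proves the claim for $C$. By decreasing $c$, we can absorb any further factor $e^{o(n)}$ into $\mathcal I_n$.

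As a function of one angle, $C=\alpha+\beta\cos(\theta_s-\varphi)$ with $0\le\beta\le\alpha$. Hence $|\partial_sC|\le C\,|\tan((\theta_s-\varphi)/2)|$. A union bound gives $\|\nabla C\|\le m^3C$ with probability tending to one.

For the lower bound, consider the trigonometric polynomials $P$ of degree at most one in each angle of the end factor. They form a space of fixed finite dimension. By compactness,
\begin{equation}\label{eq:smallball}
\sup_{P\ne0}\Pr\big(|P|\le\|P\|_2/n\big)\to0 .
\end{equation}
Since $w_{\rm end}$ has conditional variance at least $1/2$, one of its partial derivatives has conditional $L^2$ norm bounded below by a constant. Thus $\|\nabla C\|\ge2^{-n}R_J/n^2$ with probability tending to one. As $w_{\rm end}\le2^{12L}$, this proves (ii).

(iii) For independent points $\theta$ and $\theta'$, condition on $\theta'$ and on $\mathcal F_J$. Then $C(\theta)-C(\theta')=2^{-n}R_J(w_{\rm end}-\gamma)$ for a constant $\gamma$, and $\|w_{\rm end}-\gamma\|_2^2\ge1/2$. By~\eqref{eq:smallball} and (ii), a difference quotient satisfies $\sqrt m\,|\Delta C_i|\in\mathcal I_n$ with probability tending to one. The same holds for a directional derivative, whose absolute value lies between $\|\nabla C\|/m$ and $\|\nabla C\|$ with probability tending to one.

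By Markov's inequality, the fraction of slopes that violate this condition tends to zero in probability. If $\epsilon\sqrt m$ lies above $\mathcal I_n$, almost all symbols are $\odot$, and $H(\epsilon)=o(1)$. If it lies below $\mathcal I_n$, almost no symbols are $\odot$. Only the pairs $+-$ and $-+$ then contribute in the limit, so $H(\epsilon)\le2/(e\log6)+o(1)<1/2$. Both bounds are uniform in $\epsilon$. $\square$

\end{document}
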